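# Upper Bounds on Gallager's $E_0$ Function with a Fixed Capacity and an Optimized Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallager's function of a discrete memoryless channel with capacity $C$ satisfies $E_0(\rho)\le\rho C$. Under a uniform input on $n$ letters, the tight form of this bound is known. It meets the linear bound at $n$ points and, on a fixed interval, improves it by at most order $n^{-2}$. We determine how much improvement remains when the input is optimized. For a fixed $\rho\ne0$ and a fixed compact interval of positive capacities, the largest improvement valid for all $n$-input channels is $(4/n)^ne^{o(n)}$. The linear bound is attained at $(n/4)^ne^{o(n)}$ capacities. For capacities between $\ln r$ and $\ln(r+1)$, where $2\le r<n$ is an integer, the largest improvement is $n^{-(n-r)}e^{O(n\ln\ln n)}$. The main construction realizes every fraction in a fixed compact subinterval of $(0,1)$, with denominator at most $(n/4)^{n/2}e^{-n^{4/5}}$, as the value of an $n\times n$ zero-one game, provided $n$ is large.

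## I. Introduction

Gallager's $E_0$ function governs the random coding exponent [1] and the strong converse exponent [2] of a discrete memoryless channel (DMC). Its range at a fixed mutual information has been studied for several classes of channels. For binary inputs, the erasure channel and the symmetric channel are extremal when the channel is symmetric [3] or the input is uniform [4]. Kesal [5] removed the symmetry assumption from the corresponding bounds between the capacity and the Bhattacharyya parameter.

For $n$ inputs, Sakai and Iwata [6, Theorem 3] found the tight bounds for uniformly focusing channels under a uniform input. They treated general DMCs under a uniform input in [7], and general pairs of orders in [8]. By [7, Theorem 4], if the mutual information is $I=\lambda\ln\frac nm+(1-\lambda)\ln\frac n{m+1}$ for an integer $1\le m<n$ and $\lambda\in[0,1]$, then the tight upper bound is
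$$E_0\le-\ln\Big[\lambda\Big(\frac mn\Big)^{\rho}+(1-\lambda)\Big(\frac{m+1}n\Big)^{\rho}\Big].\tag{1}$$
For $\rho\neq0$, the right-hand side equals $\rho I$ exactly at the $n$ points $I=\ln(n/m)$. On a fixed interval, its largest distance from $\rho I$ has order $n^{-2}$. The uniform input is optimal for symmetric channels, as noted in [6], but it is not optimal in general.

This study asks how much of (1) survives when the input is optimized and the capacity is fixed. Theorem 1 constructs input distributions on $n$ letters that reproduce one segment of (1), away from its two ends, with $n$ replaced by nearly $(n/4)^{n/2}$. Corollary 1 counts the capacities at which $E_0=\rho C$ is possible. For fixed $\rho\ne0$, Theorem 2 shows that the largest improvement of $E_0\le\rho C$ on a fixed interval of positive capacities is $(4/n)^ne^{o(n)}$. Theorem 3 treats all capacities from $\ln2$ to $\ln n$, with a larger error term. We do not consider lower bounds on $E_0$.

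The channels whose $E_0$ function is linear were characterized by Gallager [1, Theorem 5.6.3], and the associated zero-one games go back to Shannon [9]. Håstad [10] and Alon and Vũ [11] showed that systems with coefficients $\pm1$ can force integers of size $n^{(1/2+o(1))n}$. Fisher [12] found fractional chromatic numbers with exponentially large denominators. Here we have to prescribe the value of the game exactly, for almost the full range of denominators that Hadamard's inequality allows.

## II. Preliminaries

### A. Channels and their information measures

Let $[n]=\{1,\dots,n\}$, and let $\mathcal P_n$ be the set of probability vectors on $[n]$. For a vector $x$ and a set $R$ of coordinates, write $x(R)=\sum_{i\in R}x_i$. The indicator vector of $R$ is $\mathbf 1_R$, and the all-one vector is $\mathbf 1$.

A channel $W$ has input alphabet $[n]$ and any finite output alphabet. Its mutual information is $I(p,W)$ and its capacity is $C(W)$. For $\rho\in(-1,0)\cup(0,\infty)$, put
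$$E_0(\rho,p,W)=-\ln\sum_y\Big(\sum_xp_xW(y|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$
As in the coding theorems, $E_0(\rho,W)$ is the maximum over $p$ if $\rho>0$ and the minimum over $p$ if $\rho<0$. Thus $E_0(\rho,W)/\rho$ is the capacity of order $1/(1+\rho)$. For $0\le C\le\ln n$, we study the gap
$$\Delta_n(\rho,C)=\inf\{\rho C-E_0(\rho,W):W\text{ has }n\text{ inputs and }C(W)=C\}.$$
The tight upper bound on $E_0(\rho,W)$ at capacity $C$ is $\rho C-\Delta_n(\rho,C)$.

Throughout, let
$$D_n=(n/4)^{n/2}.$$
By Hadamard's bound, the determinant of an $n\times n$ zero-one matrix has absolute value at most
$$d_n=2^{-n}(n+1)^{(n+1)/2}\le\sqrt{6n}\,D_n.\tag{2}$$

### B. Properties of balanced levels

**Definition 1.** A number $\theta\in(0,1]$ is a *balanced level* of $p\in\mathcal P_n$ if there is a random set $S\subseteq[n]$ such that
$$p(S)=\theta\ \text{ always},\qquad\Pr(x\in S)=\theta\ \text{ for all }x\in[n].$$
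Let $\mathcal V(p)$ be the set of balanced levels of $p$, and let $\mathcal V_n=\bigcup_{p\in\mathcal P_n}\mathcal V(p)$.

It suffices to check the second condition when $p_x>0$, since the other letters can be redrawn independently with probability $\theta$.

The uniform distribution has the levels $m/n$, which are the points where (1) meets the linear bound. Other distributions give new levels. For instance, $p=(2,1,1,1)/5$ has the level $2/5$: take $S=\{1\}$ with probability $2/5$, and each pair of the other letters with probability $1/5$.

**Lemma 1.** *Let $\theta_1\le\theta_2$ belong to $\mathcal V(p)$, where $p\in\mathcal P_n$, and let $e^{-C}\in[\theta_1,\theta_2]$. Then some $n$-input channel $W$ of capacity $C$ satisfies, for all $\rho$,*
$$\rho C-E_0(\rho,W)\le\frac{\rho^2}8\ln^2\frac{\theta_2}{\theta_1}.$$

*Proof of Lemma 1:* Let $S_1,S_2$ be the corresponding random sets. Choose $(\lambda_1,\lambda_2)\in\mathcal P_2$ with $C=-\sum_j\lambda_j\ln\theta_j$. Define a channel with outputs $(j,R)$ by
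$$W(j,R\mid x)=\lambda_j\theta_j^{-1}\Pr(S_j=R)\,\mathbf 1_R(x).$$
For every input distribution $q$,
$$I(q,W)=\sum_j\frac{\lambda_j}{\theta_j}\mathbb E[-q(S_j)\ln q(S_j)],\qquad e^{-E_0(\rho,q,W)}=\sum_j\frac{\lambda_j}{\theta_j}\mathbb E[q(S_j)^{1+\rho}].$$
Since $\mathbb E[q(S_j)]=\theta_j$, Jensen's inequality shows that $q=p$ is optimal in both expressions. Hence $C(W)=C$ and $E_0(\rho,W)=-\ln\sum_j\lambda_j\theta_j^\rho$. The claim follows from Hoeffding's lemma. ∎

For the converse direction, define
$$V(\theta,p,S)=\mathbb E[(p(S)-\theta)^2]+\sum_xp_x\big(\Pr(x\in S)-\theta\big)^2.$$
Let $V_n(\theta)$ be its minimum over $p\in\mathcal P_n$ and the law of $S$. The minimum exists by compactness, so $V_n(\theta)=0$ if and only if $\theta\in\mathcal V_n$.

**Lemma 2.** *There is a constant $c_\rho>0$, depending only on $\rho$, such that $\Delta_n(\rho,C)\ge c_\rho V_n(e^{-C})$.*

*Proof of Lemma 2:* Let $W$ have capacity $C$, and put $\epsilon=\rho C-E_0(\rho,W)$. Choose $p$ to maximize $E_0(\rho,p,W)$ if $\rho>0$, and to achieve capacity if $\rho<0$. With $E=E_0(\rho,p,W)$ and $I=I(p,W)$, both cases give $E\ge E_0(\rho,W)$ and $\rho I\le\rho C$.

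Let $(X,Y)$ be the input and output, let $q$ be the law of $Y$, and let $\imath=\ln(W(Y|X)/q(Y))$. Put $\alpha=1/(1+\rho)$ and
$$g=\alpha^{-1}\ln\mathbb E[e^{-\alpha\rho\imath}\mid Y],\qquad U_1=-\alpha(\rho\imath+g),\qquad U_2=g+E.$$
The definition of $E$ reads $\mathbb E[e^g]=e^{-E}$. Thus $\mathbb E[e^{U_1}]=\mathbb E[e^{U_2}]=1$. For $\varphi(u)=e^u-1-u$, it follows that
$$\alpha^{-1}\mathbb E[\varphi(U_1)]+\mathbb E[\varphi(U_2)]=\rho I-E\le\epsilon.$$
In particular $E\le\rho I$, so $0\le\rho C-E\le\epsilon$. Now $\varphi(u)\ge\frac13\min\{1,u^2\}$, and
$$\rho(C-\imath)=(\rho C-E)+U_1/\alpha+U_2.$$
Consequently,
$$\mathbb E[\min\{1,(\imath-C)^2\}]=O_\rho(\epsilon).\tag{3}$$

Put $\theta=e^{-C}$ and $S=\{x:\theta W(Y|x)\ge q(Y)/2\}$. Define
$$Z=e^{C-\imath}\,1\{\imath\ge C-\ln2\}-1.$$
Then $|Z|\le\min\{1,2|\imath-C|\}$. Direct summation gives
$$p(S)-\theta=\theta\,\mathbb E[Z\mid Y],\qquad\Pr(x\in S)-\theta=\theta\,\mathbb E[Z\mid X=x]\quad(p_x>0).$$
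Hence $V(\theta,p,S)\le2\,\mathbb E[Z^2]=O_\rho(\epsilon)$ by (3). ∎

The first assertion of the next lemma is essentially Gallager's condition for a linear $E_0$ function.

**Lemma 3.** *We have $\Delta_n(\rho,C)=0$ if and only if $e^{-C}\in\mathcal V_n$, and the infimum is then attained. Every $\theta\in\mathcal V_n$ equals $a/b$ for positive integers $a\le d_n$ and $b\le nd_n$.*

*Proof of Lemma 3:* The first assertion follows from Lemmas 1 and 2. For the second, let $(p,S)$ witness $\theta\in\mathcal V_n$. Consider the polytope of vectors $x\ge0$ with $x(R)\le1$ for every possible value $R$ of $S$. It lies in $[0,1]^n$ and contains $p/\theta$, and its points satisfy $\theta\,\mathbf 1\cdot x=\mathbb E[x(S)]\le1$. Thus $1/\theta\le n$ is the maximum of $\mathbf 1\cdot x$ on this polytope. A maximizing vertex solves a nonsingular zero-one system of order $n$ with an integer right-hand side. Cramer's rule and (2) finish the proof. ∎

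**Remark 1.** Given a family of subsets of $[n]$, consider the game in which the minimizer chooses a letter $x$, the maximizer chooses a set $R$, and the payoff is $\mathbf 1_R(x)$. Definition 1 describes an equilibrium of such a game. Conversely, any equilibrium with positive value satisfies Definition 1 on the support of $p$. Hence $\mathcal V_n$ is the set of positive values of these games. By Carathéodory's theorem, $n$ sets suffice, so $\mathcal V_n$ is also the set of positive values of $n\times n$ zero-one games. Their reciprocals are the fractional covering numbers of hypergraphs on $n$ vertices.

### C. Properties of rigid vectors

A *sign vector* is a vector with entries $\pm1$.

**Definition 2.** A subspace of $\mathbb R^N$ is *signed* if it is the solution set of a nonempty family of equations $\varepsilon\cdot x=0$ with sign vectors $\varepsilon$. A vector $z\in\mathbb Z_{\ge0}^N$ is *rigid* if its entries have greatest common divisor $1$ and the line $\mathbb Rz$ is signed. We call $N$ its *length* and $T=\mathbf 1\cdot z$ its *total*.

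**Lemma 4.** *Let $z$ be rigid with length $N$ and total $T$, and put $K=4N^2D_N/T$.*

*(i) Every integer $v\in[NT,(N+1)T)$ equals $c\cdot z$ for an integer vector $c$ with entries in $[0,4N)$.*

*(ii) We have $K\ge N$. Every vector $v\perp z$ can be written as $\sum_e\lambda_e\varepsilon_e$ with sign vectors $\varepsilon_e\perp z$, coefficients $\lambda_e\ge0$, and $\sum_e\lambda_e\le K\|v\|_\infty$.*

*Proof of Lemma 4:* Fix a basis $\varepsilon_1,\dots,\varepsilon_{N-1}$ of $z^\perp$ consisting of sign vectors.

(i) Some integer vector $c$ satisfies $c\cdot z=v$. Expand $c-(v/T)\mathbf 1\in z^\perp$ in this basis. Subtracting integer multiples of the $\varepsilon_e$ from $c$, we can make every coefficient at most $1/2$ in absolute value. Every entry of $c$ then lies within $N/2$ of $v/T$.

(ii) Form the matrix with rows $\varepsilon_e$. Its maximal minors, taken with alternating signs, form a nonzero vector proportional to $z$. Each minor is divisible by $2^{N-2}$, so this vector is an integer multiple of $2^{N-2}z$. Hence some minor has absolute value at least $2^{N-2}T/N$.

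By Cramer's rule and Hadamard's inequality, each coefficient of $v$ in the basis has absolute value at most
$$\frac{N^{N/2}\|v\|_\infty}{2^{N-2}T/N}=\frac KN\|v\|_\infty.$$
Replacing $\varepsilon_e$ by $-\varepsilon_e$ where necessary makes the coefficients nonnegative. The choice $v=\varepsilon_1$ shows $K\ge N$. ∎

The next lemma simulates integer coefficients by sign vectors, using the standard device of binary expansion.

**Lemma 5.** *Let $U\subseteq\mathbb R^N$ be signed, let $l\ge1$, and let $c\in\mathbb Z^N$ satisfy $\|c\|_\infty<2^l$.*

*(i) If $c\ge0$, there is a linear map $F:\mathbb R^N\to\mathbb R^{6l+2}$ such that $\{(x,Fx):x\in U\}$ is signed and the entries of $(x,Fx)$ sum to $4^l\,\mathbf 1\cdot x+2c\cdot x$. It maps nonnegative integer vectors in $U$ to nonnegative integer vectors.*

*(ii) There is a linear map $F:\mathbb R^N\to\mathbb R^{12l}$ such that $\{(x,Fx):x\in U,\ c\cdot x=0\}$ is signed.*

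*Proof of Lemma 5:* For any sign vector $\sigma$, we may append a pair of coordinates, both equal to $\sigma\cdot x/2$. The resulting subspace is defined by $(\sigma,-1,-1)$ together with $(\varepsilon,1,-1)$ and $(\varepsilon,-1,1)$, where $\varepsilon$ runs over the defining vectors of $U$. Hence it is signed. Integrality is preserved, because $\sigma\cdot x\equiv\varepsilon\cdot x=0\pmod2$ for integer $x\in U$.

Let $R$ be a set of coordinates and put $t=\mathbf 1\cdot x$. The successive choices
$$\sigma=\mathbf 1,\qquad\sigma=(2\cdot\mathbf 1_R-\mathbf 1,\,1,1),\qquad\sigma=(\mathbf 1-2\cdot\mathbf 1_R,\,1,1,1,-1)$$
append pairs with the values $t/2$, $x(R)$ and $t-x(R)$. Call this a round. A round adds six coordinates, preserves nonnegativity, and multiplies the sum of the entries by four.

For $c\ge0$, write $c=\sum_{j=1}^l2^{l-j}\mathbf 1_{R_j}$. In round $j$, let $R$ consist of $R_j$ and, if $j>1$, the middle pair of round $j-1$. The middle pair of round $l$ then has the value $c\cdot x$.

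For (i), extend a defining vector of $U$ by $(1,1)$ on this pair and by $(1,-1)$ on all other new pairs. Using the result as $\sigma$ appends one more pair with the value $c\cdot x$.

For (ii), write $c=c^+-c^-$ with $c^\pm\ge0$, and produce pairs with the values $c^\pm\cdot x$ in $2l$ rounds. Extend a defining vector of $U$ by $(1,1)$ and $(-1,-1)$ on these two pairs, and by $(1,-1)$ on the others. Adding this equation imposes $c\cdot x=0$. ∎

## III. Results

In Section III-A, we construct balanced levels with prescribed denominators. In Section III-B, we bound the gap $\Delta_n$ from both sides.

### A. Capacities at which the linear bound is attained

We first need a rigid vector whose total is close to $D_N$. By Lemma 4(ii), such a vector also has a small value of $K$, which will be used in Lemma 8.

The next proof uses Odlyzko's observation [13] that an affine subspace of codimension $j$ contains at most a fraction $2^{-j}$ of the zero-one vectors. Treating the prime divisors of one minor by extra random columns is an idea from work on the surjectivity of random matrices; see [14].

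**Lemma 6.** *For every sufficiently large prime $m$, there is a zero-one matrix $B$ of size $m\times(m+t)$, with $1\le t=O(m^{3/4})$, such that*
$$B\,\mathbb Z^{m+t}=\mathbb Z^m,\qquad\det(BB^{\mathsf T})^{1/2}\ge D_me^{-O(m^{3/4})}.$$

*Proof of Lemma 6:* Let $A_0$ be the circulant zero-one matrix whose $(i,j)$ entry is $1$ exactly when $j-i$ is a nonzero square modulo $m$. Quadratic Gauss sums have absolute value $\sqrt m$, so all singular values of $A_0$ are at least $(\sqrt m-1)/2$.

Split the indices into $k=\lceil m^{3/4}\rceil$ consecutive groups of size at most $\lceil m^{1/4}\rceil$. Obtain $A$ by replacing the entries of the $k$ diagonal blocks of $A_0$ with independent uniform bits. The operator norm of $A-A_0$ is at most $\lceil m^{1/4}\rceil$. Thus every outcome satisfies
$$D_me^{-O(m^{3/4})}\le|\det A|\le m^m.\tag{4}$$

Fix a prime $q$, work modulo $q$, and reveal the blocks in order. Take a largest nonsingular submatrix within the first $j-1$ groups, and border it with the rows and columns of group $j$. Its Schur complement is the $j$th random block plus a fixed matrix. Let $Y_j$ be the corank of this complement. The corank of the leading submatrix grows by at most $Y_j$ at step $j$, so $\operatorname{corank}A\le\sum_jY_j$.

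If the block has order $b$, then the $i$th column of the complement lies in the span of the preceding columns with conditional probability at most $2^{-(b-i+1)}$. Therefore
$$\mathbb E[2^{Y_j}\mid\text{earlier blocks}]\le\prod_{i\ge1}(1+2^{-i})\le e,$$
and $\Pr(\operatorname{corank}A\ge3k)\le(e/8)^k\le2^{-k}$.

Corank at least $3k$ implies that $q^{3k}$ divides $\det A$. By (4), this requires $q\le m^{m^{1/4}}$. Since $m^{m^{1/4}}2^{-k}<1$ for large $m$, we can fix $A$ with corank less than $3k$ modulo every prime.

Append $t=12k$ independent uniform zero-one columns to obtain $B$. Modulo $q$, each column enlarges a proper column span with conditional probability at least $1/2$. Hence the rank remains below $m$ with probability at most $2^{3k}(3/4)^{12k}\le2^{-k}$. Only the primes dividing $\det A$ matter, and there are at most $m\log_2m$ of them. Some $B$ therefore has rank $m$ modulo every prime, which means $B\,\mathbb Z^{m+t}=\mathbb Z^m$. Finally, $\det(BB^{\mathsf T})\ge(\det A)^2$ by the Cauchy–Binet formula. ∎

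**Lemma 7.** *There is an absolute constant $c_0$ with the following property. Let $m$ be a sufficiently large prime, put $T_m=D_m\exp(-c_0m^{3/4}\ln m)$, and let $M\le T_m$ be a positive integer. Then some rigid vector of length $m+O(m^{3/4}\ln m)$ has a total that is at least $T_m$ and divisible by $M$.*

*Proof of Lemma 7:* Let $B$ be as in Lemma 6, and let $U=\ker B$. The rows of $B$ extend to a basis of $\mathbb Z^{m+t}$. Hence the orthogonal projection $\Gamma$ of $\mathbb Z^{m+t}$ onto $U$ is a lattice of rank $t$ and covolume $\det(BB^{\mathsf T})^{-1/2}$.

By Minkowski's second theorem [15], the product of the successive minima of a lattice of rank $t$ is at most $t^{t/2}$ times its covolume. Thus there are linearly independent $b_1,\dots,b_t\in\Gamma$ with
$$\prod_i\|b_i\|_2\le t^{t/2}\det(BB^{\mathsf T})^{-1/2},\qquad\|b_i\|_2\le1.\tag{5}$$
The last bound holds because the projections of the unit vectors span $U$.

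For $i<t$, put
$$g_i=b_{i+1}-\lceil1/\|b_i\|_2\rceil\,b_i.$$
These vectors are linearly independent and have length at most $3$. Each $g_i$ is the projection of an integer vector $c_i$. After subtracting integer multiples of the rows of $B$, we may assume $\|c_i\|_\infty\le3+m/2$.

The equations $c_i\cdot x=0$ cut out a line in $U$. Let $x$ be a nonzero integer vector on this line. The numbers $b_i\cdot x$ are integers, not all zero, and
$$b_{i+1}\cdot x=\lceil1/\|b_i\|_2\rceil\,b_i\cdot x.$$
Hence $|b_1\cdot x|\ge1$. For a suitable $c_0$, (5) and Lemma 6 give
$$\|x\|_1\ge\frac{|b_t\cdot x|}{\|b_t\|_2}\ge\prod_{i=1}^t\frac1{\|b_i\|_2}\ge T_m.\tag{6}$$

The subspace $\{(\mathbf 1\cdot x,x):x\in U\}$ is signed. Indeed, it is defined by $(-1,\mathbf 1)$ and the vectors $(1,2a-\mathbf 1)$, where $a$ runs over the rows of $B$. Impose the $t-1$ equations $c_i\cdot x=0$ by Lemma 5(ii). This gives a signed line in $\mathbb R^N$ with $N=m+O(t\ln m)$. Take a primitive integer generator and replace its entries by their absolute values, changing the same signs in the defining equations. The result $z$ is rigid, and its total $T$ is at least $T_m$ by (6).

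It remains to adjust the total. Let $l=\lceil\log_2(4N)\rceil$. Since $M\le T$, some integer $v\in[NT,(N+1)T)$ satisfies $v\equiv-4^lT/2\pmod M$. Lemmas 4(i) and 5(i) give a rigid vector of length $N+6l+2$ and total $4^lT+2v$. ∎

We next turn a rigid vector into an input distribution. The difficulty is to make the random set of Definition 1 have exactly constant weight while every letter has the same inclusion probability.

**Lemma 8.** *Let $z,N,T,K$ be as in Lemma 4, and let $0<\delta<1/2$. If $\theta_1,\theta_2\in[\delta,1-\delta]$ are multiples of $1/T$, then they are balanced levels of one distribution on*
$$N+O\big(\delta^{-1}\ln N\,\ln(K/\delta)\big)$$
*letters.*

*Proof of Lemma 8:* Put
$$l=\lceil\log_2(4N)\rceil,\quad J=\lceil4/\delta\rceil,\quad L=\lceil\log_2(12Kl2^l/\delta)\rceil,\quad G=J(2^{L+1}-1).$$

*Step 1: Chains.* A chain consists of $J$ letters of size $2^j$ for each $j=0,\dots,L$. Its total size is $G$. We claim that, for every integer $h$ with $3/J\le h/G\le1-3/J$, there is a random subset of total size $h$ that contains each letter with probability $h/G$.

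Let $e_0,\dots,e_L$ be the unit vectors of $\mathbb R^{L+1}$. There are real numbers $t_j$ with
$$\frac{Jh}G\,\mathbf 1=he_0+\sum_{j=0}^{L-1}t_j(2e_j-e_{j+1}).$$
Round each $t_j$ randomly to an adjacent integer, preserving its mean. The right-hand side becomes an integer vector $y$ with the same mean and with $\sum_j2^jy_j=h$. Each entry moves by at most $3$, so $0\le y_j\le J$. Choosing $y_j$ letters of size $2^j$ uniformly proves the claim.

*Step 2: The distribution.* Start with $N$ letters of weights $z_1,\dots,z_N$. Let $R_0=[N]$, and let $R_1,\dots,R_{4l}\subseteq[N]$ form $2l$ complementary pairs, to be specified. For each $i=0,\dots,4l$, add a chain in which a letter of size $2^j$ has weight $2^{j-L}z(R_i)$. The total weight is
$$\Omega=T+2^{-L}G(2l+1)T,$$
regardless of the choice of the sets. Dividing the weights by $\Omega$ gives a distribution on $N+(4l+1)(L+1)J$ letters.

For $\theta\in\{\theta_1,\theta_2\}$, the number $2^L\theta\Omega$ is an integer. By Lemma 4(i), it is congruent modulo $T$ to $c\cdot z$ for an integer vector $c$ with entries in $[0,2^l)$. The binary digits of $c$ define $l$ subsets of $[N]$. Let $R_1,\dots,R_{4l}$ be these subsets, for both values of $\theta$, together with their complements.

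Now fix $\theta\in\{\theta_1,\theta_2\}$. By construction, there are integers $a_i\in[0,2^l)$ with
$$\sum_{i\ge1}a_iz(R_i)\equiv2^L\theta\Omega\pmod T.$$
Put $h_i=\lceil\theta G\rceil+a_i$ for $i\ge1$. Since $\sum_{i\ge1}z(R_i)=2lT$, there is an integer $h_0$ with
$$\sum_{i\ge0}h_iz(R_i)=2^L\theta\Omega.\tag{7}$$

*Step 3: The first $N$ letters.* For $i\ge1$, let $\pi_i=2^{-L}(h_i-\theta G)\ge0$. Their sum satisfies $\pi\le4l2^{l-L}\le\delta/(3K)$. The vector
$$v=\sum_{i\ge1}\pi_i\Big(\mathbf 1_{R_i}-\frac{z(R_i)}T\mathbf 1\Big)$$
is orthogonal to $z$, and $\|v\|_\infty\le\pi$. By Lemma 4(ii), we can write $-2v=\sum_e\lambda_e\varepsilon_e$ with $\lambda_e\ge0$ and $\sum_e\lambda_e\le2K\pi$.

Let $Q_e$ be the set of positive coordinates of $\varepsilon_e$. Then $z(Q_e)=T/2$ and $\mathbf 1_{Q_e}=(\mathbf 1+\varepsilon_e)/2$. Therefore
$$\sum_{i\ge1}\pi_i\mathbf 1_{R_i}+\sum_e\lambda_e\mathbf 1_{Q_e}=\beta\mathbf 1$$
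for some $\beta$ with $0\le\beta\le\pi+\sum_e\lambda_e\le\delta$.

Let $S_0$ be $R_i$ with probability $\pi_i$ for $i\ge1$, $Q_e$ with probability $\lambda_e$, $[N]$ with probability $\theta-\beta$, and empty otherwise. These probabilities are valid because $\delta\le\theta\le1-\delta$. Each of the first $N$ letters belongs to $S_0$ with probability $\theta$.

*Step 4: The remaining letters.* For $i\ge1$, let $\xi_i$ indicate that the option $R_i$ was drawn. Let $\xi_0$ be $1/2$ for an option $Q_e$, $1$ for the option $[N]$, and $0$ otherwise. Then $z(S_0)=\sum_{i\ge0}\xi_iz(R_i)$. By (7), the integers $H_i=h_i-2^L\xi_i$ always satisfy
$$z(S_0)+2^{-L}\sum_{i\ge0}H_iz(R_i)=\theta\Omega.\tag{8}$$
We have $\mathbb E[H_i]=\theta G$ for $i\ge1$. Taking expectations in (8) gives the same identity for $i=0$.

Since $\xi_i\in[0,1]$, it follows that $|H_i/G-\theta|\le2^L/G\le1/J$. Thus Step 1 applies to $h=H_i$. Conditionally on the option drawn, choose a subset of size $H_i$ from chain $i$ as in Step 1, and add these subsets to $S_0$. The union has weight $\theta\Omega$ by (8), and it contains every letter with probability $\theta$. ∎

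Lemmas 7 and 8 give the main construction.

**Theorem 1.** *Fix $0<\delta<1/2$, and let $n$ be sufficiently large. Let $M$ be any positive integer with*
$$M\le(n/4)^{n/2}e^{-n^{4/5}}.$$
*Then any two multiples of $1/M$ in $[\delta,1-\delta]$ are balanced levels of one distribution $p\in\mathcal P_n$. In particular, every such multiple is the value of an $n\times n$ zero-one game.*

*Proof of Theorem 1:* Consecutive primes near $x$ differ by $O(x^{5/8+\epsilon})$ for every $\epsilon>0$ [16]. Hence there is a prime $m\in[n-2n^{7/9},n-n^{7/9}]$. For large $n$,
$$T_m\ge D_n\exp\big(-O(n^{7/9}\ln n)\big)\ge M.$$
Take the rigid vector of Lemma 7. Its length is $N=m+O(m^{3/4}\ln m)$ and its total is at least $T_m$, so $\ln K=O(m^{3/4}\ln^2m)$. Since $M$ divides the total, Lemma 8 applies. It uses $m+O_\delta(m^{3/4}\ln^3m)\le n$ letters, and we give the remaining letters probability zero. The last assertion follows from Remark 1. ∎

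By Lemma 3, no balanced level has a reduced denominator larger than $3n^{3/2}(n/4)^{n/2}$. Thus the range of $M$ is optimal up to a factor $e^{o(n)}$.

**Corollary 1.** *For all sufficiently large $n$,*
$$(n/4)^ne^{-3n^{4/5}}\le|\mathcal V_n|\le6n^2(n/4)^n.$$
*For every $\rho\in(-1,0)\cup(0,\infty)$, the number of capacities at which an $n$-input channel can satisfy $E_0(\rho,W)=\rho C(W)$ is $|\mathcal V_n|$.*

*Proof of Corollary 1:* The upper bound and the last assertion follow from Lemma 3 and (2). By Chebyshev's estimates, the number of fractions in $[1/3,2/3]$ with a prime denominator at most $M$ is at least a constant times $M^2/\ln M$. Theorem 1 now gives the lower bound. ∎

### B. Bounds on the gap

To show that the construction is nearly optimal, we round an arbitrary input distribution to a vertex of a polytope. The sign-preserving decomposition used here is familiar from proximity theorems in linear and integer programming [17].

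**Lemma 9.** *Let $\theta_0=a/b\in(0,1)$ with positive integers $a,b$, let $p\in\mathcal P_n$, and let $\mathcal R$ be a family of subsets of $[n]$. Then $p$ is a convex combination $\sum_{i=1}^n\mu_ip^i$ of vectors $p^i\in\mathcal P_n$ with the following properties.*

*(i) $\mu_i|p^i(R)-\theta_0|\le|p(R)-\theta_0|$ for all $R\in\mathcal R$.*

*(ii) The vector $\mathbf 1$, the vectors $\mathbf 1_{\{x\}}$ with $p^i_x=0$, and the vectors $\mathbf 1_R$ with $R\in\mathcal R$ and $p^i(R)=\theta_0$ together span $\mathbb R^n$. If a basis chosen from them has determinant $\pm d$, then $p^i(R)-\theta_0$ is a multiple of $1/(bd)$ for every $R\subseteq[n]$.*

*Proof of Lemma 9:* Consider the polytope of all $q\in\mathcal P_n$ such that, for every $R\in\mathcal R$,
$$p(R)\ge\theta_0\Rightarrow q(R)\ge\theta_0,\qquad p(R)\le\theta_0\Rightarrow q(R)\le\theta_0.$$
By Carathéodory's theorem, $p$ is a convex combination of at most $n$ of its vertices. For each $R\in\mathcal R$, no two terms $\mu_i(p^i(R)-\theta_0)$ have opposite signs, which gives (i). The active constraints at a vertex span $\mathbb R^n$, and their right-hand sides belong to $\{0,1,a/b\}$. Cramer's rule gives (ii). ∎

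**Lemma 10.** *Let $p,p^0\in\mathcal P_n$, $\eta>0$ and $\kappa\ge1$. Suppose that $p^0\le\kappa p$ entrywise and that, for every $R\subseteq[n]$,*
$$|p^0(R)-\theta_0|\le\kappa\,|p(R)-\theta_0|\;1\{|p(R)-\theta_0|\ge\eta\}.\tag{9}$$
*Then $V(\theta_0-\eta/2,p,S)\ge\eta^2/(25\kappa)$ for every random set $S$.*

*Proof of Lemma 10:* Put $\theta=\theta_0-\eta/2$ and $V=V(\theta,p,S)$. If $|p(R)-\theta_0|\ge\eta$, then $|p(R)-\theta_0|\le2|p(R)-\theta|$. Hence the right-hand side of (9) is at most $4\kappa(p(R)-\theta)^2/\eta$. Together with the Cauchy–Schwarz inequality, this gives
$$\theta_0-\frac{4\kappa V}\eta\le\mathbb E[p^0(S)]=\sum_xp^0_x\Pr(x\in S)\le\theta+\sqrt{\kappa V}.$$
If $\kappa V<\eta^2/25$, we obtain $\eta/2<4\eta/25+\eta/5$, which is false. ∎

We can now determine the size of the gap on a fixed interval.

**Theorem 2.** *Fix $0<C_1<C_2<\infty$ and $\rho\in(-1,0)\cup(0,\infty)$. There is a constant $c>0$ such that, for all sufficiently large $n$,*
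$$\frac c{n^4}\Big(\frac4n\Big)^n\le\sup_{C_1\le C\le C_2}\Delta_n(\rho,C)\le\rho^2e^{3n^{4/5}}\Big(\frac4n\Big)^n.\tag{10}$$
*For the upper bound, the threshold on $n$ does not depend on $\rho$, and for each $C$ one channel works for all $\rho$.*

*Proof of Theorem 2:* Choose $\delta>0$ with $[e^{-C_2},e^{-C_1}]\subseteq[2\delta,1-2\delta]$, and put $M=\lfloor D_ne^{-n^{4/5}}\rfloor$. For $C\in[C_1,C_2]$, let $\theta_1\le e^{-C}\le\theta_2$ be consecutive multiples of $1/M$. For large $n$ they lie in $[\delta,1-\delta]$, so $\ln(\theta_2/\theta_1)\le1/(\delta M)$. Theorem 1 and Lemma 1 give a channel of capacity $C$ with
$$\rho C-E_0(\rho,W)\le\frac{\rho^2}{8\delta^2M^2}$$
for all $\rho$. This proves the upper bound.

For the lower bound, fix a fraction $\theta_0=a/b\in(e^{-C_2},e^{-C_1})$ and put $\eta=1/(nbd_n)$. Given $p\in\mathcal P_n$, apply Lemma 9 to the family of all subsets, and let $p^0$ be a vertex with coefficient at least $1/n$. Then
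$$p^0\le np,\qquad|p^0(R)-\theta_0|\le n|p(R)-\theta_0|.$$
If $|p(R)-\theta_0|<\eta$, then $|p^0(R)-\theta_0|<1/(bd_n)$, and Lemma 9(ii) forces $p^0(R)=\theta_0$. Thus (9) holds with $\kappa=n$. By Lemma 10 and (2),
$$V_n(\theta_0-\eta/2)\ge\frac1{150\,b^2n^4D_n^2}.$$
For large $n$, the capacity $C=-\ln(\theta_0-\eta/2)$ lies in $[C_1,C_2]$. Lemma 2 completes the proof. ∎

**Remark 2.** At a rate $R\le C$, the random coding exponent $\max_{0\le\rho\le1}\{E_0(\rho,W)-\rho R\}$ is at most $C-R$. Taking $\rho=1$ shows that the channel of Theorem 2 comes within $(4/n)^ne^{3n^{4/5}}$ of this limit at every rate $R\in[0,C]$.

The next theorem allows the capacity to grow with $n$.

**Theorem 3.** *Fix $\rho\in(-1,0)\cup(0,\infty)$. As $n\to\infty$, uniformly over integers $2\le r\le n-1$,*
$$\sup_{\ln r\le C\le\ln(r+1)}\Delta_n(\rho,C)=n^{-(n-r)}\exp\big(O(n\ln\ln n)\big).$$

*Proof of Theorem 3:* We first prove the upper bound. Let $W'$ be obtained from $W$ by adding one input letter with its own output letter. Then $e^{C(W')}=e^{C(W)}+1$ [9]. The input $(\lambda p,1-\lambda)$ gives
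$$e^{-E_0}=\lambda^{1+\rho}e^{-E_0(\rho,p,W)}+(1-\lambda)^{1+\rho}.$$
Optimizing over $p$ and $\lambda$ yields $e^{E_0(\rho,W')/\rho}=e^{E_0(\rho,W)/\rho}+1$. Since $u\mapsto\ln(e^u+1)$ is $1$-Lipschitz, the operation does not increase $\rho C-E_0$.

Apply it $r-2$ times to a channel with $k=n-r+2\ge3$ inputs and capacity in $[\ln2,\ln3]$. If $k$ exceeds an absolute constant, Theorem 2 bounds the gap by
$$\rho^2e^{3k^{4/5}}(4/k)^k\le n^{-(n-r)}e^{O(n)}.$$
Otherwise, Lemma 1 with the levels $1/3$ and $2/3$ bounds the gap by $\rho^2$, which also suffices.

For the lower bound, put $\theta_0=1/r$ and $s=\lceil\ln n\rceil$. Call a set *small* if it has at most $s$ elements. Define
$$k_0=\max\{0,\lceil r-2-2n/s\rceil\},\qquad A_1=\sqrt n\,s^{n/2},\qquad A_2=s^{n/2}n^{(n-k_0)/2},$$
$$\kappa=2n^3A_1,\qquad\eta=\frac1{n\kappa A_2},\qquad\theta=\theta_0-\frac\eta2.$$
Then $1/(r+1)\le\theta\le1/r$ and $\eta^2/\kappa=n^{-(n-r)}e^{O(n\ln\ln n)}$. By Lemma 2, it suffices to prove $V_n(\theta)\ge\eta^2/(25\kappa)$. Suppose that some pair $(p,S)$ has $V=V(\theta,p,S)<\eta^2/(25\kappa)$.

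Let $\mathcal F$ be the family of small sets $R$ with $|p(R)-\theta_0|<\eta$. All these sets are nonempty. We claim that $\mathcal F$ contains $k_0$ sets with linearly independent indicator vectors.

Delete from $S$ every letter $x$ with $\Pr(x\in S)>\theta_0+n^{-2}$, and call the result $S'$. The deleted letters have total mass at most $n^4V\le\eta/4$ under $p$. Also, $\Pr(|p(S)-\theta|\ge\eta/4)\le1/n$. Every letter belongs to $S'$ with probability at most $(1+1/n)/r$, so Markov's inequality gives $\Pr(|S'|>s)\le2n/(rs)$. Hence
$$\Pr(S'\in\mathcal F)\ge1-\frac1n-\frac{2n}{rs}.$$
The numbers $y_R=r(1-1/n)\Pr(S'=R)$, for $R\in\mathcal F$, therefore satisfy
$$y_R\ge0,\qquad\sum_Ry_R\mathbf 1_R\le\mathbf 1,\qquad\sum_Ry_R\ge r-2-2n/s.$$
Maximize $\sum_Ry_R$ subject to the first two conditions. At an optimal vertex, the sets with $y_R>0$ have linearly independent indicator vectors, and each $y_R\le1$. This proves the claim.

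We now round $p$ twice. First apply Lemma 9 to the family of small sets. By Hadamard's inequality, the determinants in Lemma 9(ii) are at most $A_1$. Discard the vertices with coefficient below $nA_1\eta$, and normalize the remaining combination to obtain $p'$. The discarded mass is at most $n^2A_1\eta\le1/2$. Thus
$$p'\le2p,\qquad|p'(R)-p(R)|\le n^2A_1\eta\quad\text{for all }R.$$
For $R\in\mathcal F$, every retained vertex satisfies $|p^i(R)-\theta_0|<1/(nA_1)$, and hence $p^i(R)=\theta_0$. Therefore $p'(R)=\theta_0$ on $\mathcal F$.

Next apply Lemma 9 to $p'$ and the family of all subsets. Let $p^0$ be a vertex with coefficient at least $1/n$. Then $p^0\le2np\le\kappa p$ and
$$|p^0(R)-\theta_0|\le n|p(R)-\theta_0|+n^3A_1\eta\quad\text{for all }R.\tag{11}$$
Moreover, $p^0(R)=\theta_0$ on $\mathcal F$. By the claim, the basis in Lemma 9(ii) can be chosen to include the indicators of $k_0$ small sets. Its determinant is then at most $A_2$ in absolute value.

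If $|p(R)-\theta_0|<\eta$, the right-hand side of (11) is less than $\kappa\eta\le1/(rA_2)$, so $p^0(R)=\theta_0$. Otherwise, it is at most $\kappa|p(R)-\theta_0|$. Thus (9) holds, and Lemma 10 contradicts the choice of $(p,S)$. ∎

## IV. Conclusion

We examined how far the upper bounds of [6] and [7] extend beyond a uniform input. With a uniform input, the tight bound (1) meets the linear bound at $n$ points, and its largest improvement on a fixed interval has order $n^{-2}$. With an optimized input and a fixed $\rho\ne0$, these quantities become $(n/4)^ne^{o(n)}$ and $(4/n)^ne^{o(n)}$. Hence, on a fixed interval of positive capacities, a bound valid for all $n$-input channels can improve $E_0\le\rho C$ only by a superexponentially small amount.

Theorems 2 and 3 concern the largest gap on an interval. They do not give the value of $\Delta_n(\rho,C)$ at each capacity. By Lemma 3, an exact formula would have to identify the value set of all $n\times n$ zero-one games.
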